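# A Square-Root Threshold for Model Collapse in Entity Ranking under Arbitrary Synthetic Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bradley–Terry–Luce maximum likelihood estimator (MLE) when it is repeatedly refitted on a real dataset together with all the comparisons it has generated. Jin and Yu (2026) proved that this workflow avoids model collapse when the synthetic pairs are sampled uniformly. We determine what accumulation guarantees when the pairs are arbitrary and the outcomes are still sampled faithfully from the current fit. With $n$ items and $d$ real comparisons per item, the answer changes at $d\approx\sqrt n$. Above this threshold, the worst entrywise error over all adaptive schedules of polynomial size is $1/\sqrt d+\sqrt n/d$, up to logarithmic factors. Below it, a schedule fixed before any synthetic outcome is drawn can make the error diverge. It can also place any prescribed set of about $n/d^2$ items at the top of the ranking. Collapse occurs although the model is smooth and correctly specified, every fit is exact, and no observation is altered or discarded.

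## 1 Introduction

Sports ratings, reward models and language-model leaderboards are built from pairwise comparisons. In the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952; Luce, 1959), each of $n$ items has a score $\theta_i^*$, and

$$\mathbb P(i\text{ beats }j)=\sigma(\theta_i^*-\theta_j^*),\qquad \sigma(x)=\frac1{1+e^{-x}}.$$

If each item takes part in about $d\gtrsim\log n$ comparisons on a sufficiently connected random graph, the MLE estimates every score to within $O(\sqrt{\log n/d})$.

Human judgments are costly, so fitted models are increasingly used to label further comparisons. Training repeatedly on such output can cause *model collapse* (Shumailov et al., 2024). The standard remedy is to accumulate data, keeping the real observations and every synthetic batch (Gerstgrasser et al., 2024). Jin and Yu (2026) justified this remedy for high-dimensional ranking. They showed that the iterative MLE keeps the optimal rate for polynomially many rounds, provided each round uses a fresh Erdős–Rényi graph of sufficient density.

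That theorem combines two protections, accumulation and uniform sampling. The second is often unavailable, because the pairs that a model labels are chosen by users or by a matchmaking rule. We therefore ask whether accumulation is enough by itself.

There are good reasons to expect that it is. In a linear model, accumulation at most doubles the variance, whatever the queries. In the BTL model, adding comparisons with true labels on adversarially chosen pairs is harmless (Yang and Ma, 2026).

We show that the answer depends on $d$. Up to logarithmic factors, there are three regimes.

| Real comparisons per item | Worst entrywise error over all schedules | Consequence |
|---|---|---|
| $d\gtrsim n$ | $1/\sqrt d$ | optimal rate |
| $\sqrt n\ll d\ll n$ | $\sqrt n/d$ | consistent, but polynomially slower |
| $d\ll\sqrt n$ | diverges | the top $n/d^2$ items can be prescribed |

The cause is the second-order bias of the MLE. Each refit has a small bias, and the next synthetic batch records that bias as data. Sampling errors from different rounds add in squares, whereas biases add linearly. We construct a schedule that passes nearly $n$ biases of size about $1/d$ to one item, each with weight about $n^{-1/2}$. We then prove that no schedule does substantially more damage.

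### 1.1 Related Works

**Ranking.** Optimal entrywise rates on Erdős–Rényi graphs were established by Chen et al. (2019) and Chen et al. (2022). Chen (2023) analyzed general graphs through effective resistances. Yang et al. (2024) studied an adversary who adds comparisons. Yang and Ma (2026, Theorem 4.2) showed that the ordinary MLE has error $O(\log^{3/2}n/\sqrt d)$ even if the added pairs are chosen after the initial outcomes are seen. In these results all outcomes come from $\theta^*$. Work on leaderboard manipulation considers other interventions, such as perturbing votes or entering clones (Oyarhoseini et al., 2026; Hays et al., 2026).

**Model collapse.** Gerstgrasser et al. (2024) and Dey and Donoho (2024) obtained the inflation factor $\pi^2/6$ for linear regression and for exponential families of fixed dimension. Barzilai and Shamir (2025) proved finite-sample consistency under regularity conditions. They also gave examples of collapse despite accumulation, using specially built families that violate those conditions. Wu et al. (2026) studied collapse among interacting models. The closest work to ours is Jin and Yu (2026), whose estimator and labelling mechanism we keep unchanged.

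**Predictive resampling.** Refitting on self-generated data also underlies martingale posteriors (Fong et al., 2023). Sun and Fong (2026) designed a recursive update whose limiting mean and covariance do not depend on the query distribution. Lemma B.1 below uses a batch form of their telescoping covariance identity.

We also use three classical ideas: the second-order bias of generalized linear models (Cordeiro and McCullagh, 1991), the log-determinant potential (Abbasi-Yadkori et al., 2011), and the dyadic decomposition behind the Rademacher–Menshov inequality and triangular truncation (Kwapień and Pełczyński, 1970).

### 1.2 Notation

Let $\Theta=\{\theta\in\mathbb R^n:\mathbf 1^\top\theta=0\}$, let $e_i$ be the standard basis vectors, and let $H^\dagger$ be the pseudoinverse of $H$. The $K$-th largest true score is $\theta^*_{(K)}$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed numbers $\kappa$ and $\gamma$ introduced below. Throughout, $n$ is sufficiently large and $\Lambda=\lceil\log n\rceil$.

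### 1.3 Roadmap

Section 2 defines the workflow and Section 3 states the results. Section 4 explains the proofs, and Section 5 discusses their scope. Complete proofs are in Appendices A–C.

## 2 Model Formulation

Let $\theta^*\in\Theta$ satisfy $\max_i\theta_i^*-\min_i\theta_i^*\le\kappa$. Round $0$ consists of the real data: $L$ comparisons on each edge of a graph drawn from $\mathcal G(n,p)$. We assume $np\ge C_0\log n$ for a large constant $C_0$, and put

$$d=npL.$$

A *schedule* selects a finite multiset of pairs in each round $t\ge1$. It may use $\theta^*$, all earlier data, and independent randomness. It ends when it selects an empty batch. It has *budget* $M$ if it requests at most $M$ comparisons in total. We always take $M\ge n^2L$.

Index individual comparisons by $\alpha$. A comparison of $i$ with $j$ has a vector $b_\alpha=e_i-e_j$, a round $s(\alpha)$, and an outcome $y_\alpha=\mathbf 1\{i\text{ wins}\}$.

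> **Algorithm 1: Iterative MLE under a schedule.** Set $\theta^{(0)}=\theta^*$. For $t=0,1,2,\dots$:
>
> 1. Select the pairs of round $t$.
> 2. Draw their outcomes independently, with $y_\alpha\sim\operatorname{Bernoulli}(\sigma(b_\alpha^\top\theta^{(t)}))$.
> 3. Set $\displaystyle\theta^{(t+1)}=\arg\min_{\theta\in\Theta}\sum_{s(\alpha)\le t}\big\{\log(1+e^{b_\alpha^\top\theta})-y_\alpha b_\alpha^\top\theta\big\}$.

Drawing an independent copy of the real design in every round gives the workflow of Jin and Yu (2026).

## 3 Main Results

### 3.1 Rate of Convergence under Every Schedule

For each comparison, put $\eta_\alpha=b_\alpha^\top\theta^{(s(\alpha))}$ and $w_\alpha=\sigma'(\eta_\alpha)$. Define

$$g_t=\sum_{s(\alpha)=t}\big(y_\alpha-\sigma(\eta_\alpha)\big)b_\alpha,\qquad H_t=\sum_{s(\alpha)\le t}w_\alpha b_\alpha b_\alpha^\top,\qquad X^{(t)}=\sum_{s<t}H_s^\dagger g_s.$$

The process $X$ is a martingale. Its total predictable covariance is at most $2H_0^\dagger$ (Lemma B.1).

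**Theorem 1 (Stability above the threshold).** Suppose $d\ge C\sqrt n\log^5M$. For every schedule with budget $M$, with probability $1-O(n^{-5})$, all iterates exist and

$$\max_t\|\theta^{(t)}-\theta^*-X^{(t)}\|_2\lesssim\frac{\sqrt n\log^4M}{d}.$$

On the same event,

$$\max_t\|\theta^{(t)}-\theta^*\|_\infty\lesssim\sqrt{\frac{\log n}{d}}+\frac{\sqrt n\log^4M}{d}.\tag{1}$$

*Proof.* See Appendix B.

The theorem allows any batch sizes, including a refit after every comparison. Its proof uses only the spectral gap of the real comparison graph.

**Corollary 1 (Exact top-$K$ recovery).** On the event of Theorem 1, every iterate has the correct top-$K$ set whenever $\theta^*_{(K)}-\theta^*_{(K+1)}$ exceeds a large constant times the right side of (1).

*Proof.* The gap is then more than twice the entrywise error. ∎

### 3.2 Model Collapse below the Threshold

For the lower bound, assume that the scores are not nearly all tied:

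$$\theta^*_{(\lceil n/3\rceil)}-\theta^*_{(\lceil 2n/3\rceil)}\ge\gamma>0.\tag{2}$$

Put

$$\bar d=\max\{\lceil d\rceil,\Lambda^5\},\qquad \rho=\frac{\sqrt n}{\bar d\,\Lambda^8}.$$

Call a schedule *preset* if it is determined by $\theta^*$ and the real data, has budget $n^{11}$, and uses at most $n\bar d$ comparisons per round. A preset schedule never looks at a synthetic outcome. When $d\ge\Lambda^5$, its batches are at most about twice the size of the real dataset.

**Theorem 2 (Lower bound and collapse).** Let $\theta^*$ satisfy (2).

**(a)** If $d\le n/\Lambda^{19}$, there is a preset schedule whose final iterate $\theta^{(T)}$ satisfies, with probability $1-O(n^{-5})$,

$$\|\theta^{(T)}-\theta^*\|_\infty\ge c\log(1+\rho).$$

**(b)** For every set $S$ of $K$ items with $1\le K\le c\rho^2$, there is a preset schedule such that, with probability $1-O(n^{-5})$, the top-$K$ set of $\theta^{(T)}$ is exactly $S$.

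*Proof.* See Appendix C.

In part (b), $S$ may consist of the $K$ worst items. If $d$ is polylogarithmic, $K$ can be as large as $n/\operatorname{polylog}n$.

**Corollary 2 (The square-root threshold).** Assume (2). Let $d=n^\beta$ for a fixed $\beta>0$, and let the budget be any sufficiently large fixed power of $n$. The following statements hold with probability tending to one.

- If $\beta\ge1$, each schedule has error at most $n^{-\beta/2+o(1)}$, the rate of the real-data MLE.
- If $1/2<\beta<1$, each schedule has error at most $n^{1/2-\beta+o(1)}$, and some schedule has error at least $n^{1/2-\beta-o(1)}$.
- If $\beta<1/2$, some schedule has error at least $c(1/2-\beta)\log n$.

*Proof.* Substitute $d=n^\beta$ into Theorems 1 and 2(a). ∎

For polynomially many rounds, Jin and Yu (2026) require $\sqrt{nL}\,p\gtrsim\log^{3/2}n$, and attribute this condition to their method. For bounded $L$, it says that $d\gtrsim\sqrt n$ up to logarithms. Our results do not show that uniform sampling needs this condition. They show that it is the correct boundary for a guarantee covering all schedules.

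### 3.3 The Role of Exact Refitting

If the pairs of Theorem 2 received true labels, the MLE would remain accurate, by the theorem of Yang and Ma quoted in Section 1.1. Self-labelling is also safe when the refit is replaced by its linearization.

**Proposition 1.** For $t\ge1$, replace step 3 of Algorithm 1 by $\theta^{(t+1)}=\theta^{(t)}+H_t^\dagger g_t$, with the weights of real comparisons evaluated at $\theta^{(1)}$. For every schedule, without a budget, with probability $1-O(n^{-5})$,

$$\sup_t\|\theta^{(t)}-\theta^*\|_\infty\lesssim\sqrt{\log n/d}.$$

*Proof.* See Appendix B.4.

This update is close to that of Sun and Fong (2026). It requires knowing the round in which each comparison was generated, which a learner given pooled data may not know.

## 4 Proof Sketch

A refit can be viewed as an electrical network. Comparisons supply conductance, new sampling errors inject current, and changes in scores are voltages. The lower bound has three steps.

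**Step I: One round creates a bias.** Compare an item $D$ times with a lower-scored anchor. The logistic function is concave on the positive half-line, so the refitted difference increases by order $1/D$ on average. Its standard deviation is the much larger $1/\sqrt D$.

**Step II: A chain transmits the bias.** Link an item to a fresh helper, with a conductance equal to the load that the item already carries. The item then follows half of every movement of the helper. Once the helper has been used, pin it by comparing it many times with the anchor. This doubles the load on the item.

**Step III: A recursion collects the biases.** Passing to a helper halves the load, and pinning a helper doubles it. We run through all sequences of these two moves that keep the load at least at its initial level and use $k$ of each. There are about $4^k$ such sequences, and each transmits a fraction $2^{-k}$. The root therefore acquires

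$$\text{variance}\lesssim 4^k\cdot4^{-k}/D=1/D,\qquad \text{bias}\approx4^k\cdot2^{-k}/D=2^k/D.$$

Taking $4^k\approx n$ and $D\approx d$ gives $\sqrt n/d$.

For the upper bound, we linearize each comparison at the moment it is generated. The nonlinear remainder then passes through a decreasing family of orthogonal projections. In a dyadic variation norm, this costs only a logarithm. A single fixed-point argument then controls the whole trajectory.

## 5 Discussion

Accumulation protects the BTL MLE against all schedules of polynomial size precisely when each item has more than about $\sqrt n$ real comparisons. Ordinary consistency needs only $d\gg\log n$. Analyses in fixed dimension cannot see this gap, because the bias is then of lower order.

The lower bound is a worst-case asymptotic statement. Its logarithmic factors are large, and we make no claim about leaderboards of present-day size. Three questions remain open: the exact logarithmic order of the threshold, whether Theorem 1 holds without a budget, and whether common matchmaking rules accumulate a comparable bias.

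## Appendix A Preliminaries

**Lemma A.1 (Real data).** With probability $1-O(n^{-5})$:

1. every item takes part in at most $2d$ real comparisons;
2. $\sum_{s(\alpha)=0}(b_\alpha^\top v)^2\ge d\|v\|_2^2/2$ for all $v\in\Theta$;
3. $\theta^{(1)}$ exists and $\|\theta^{(1)}-\theta^*\|_\infty\lesssim\sqrt{\log n/d}$.

The first two statements follow from the scalar and matrix Chernoff bounds. The third is Theorem 3.1 of Chen et al. (2022). We take $C_0$ large enough that the error in the third statement is at most $\min(1,\gamma)/4$.

Once $\theta^{(1)}$ exists, all later minimizers exist and are unique, since we add nonnegative convex terms to a coercive, strictly convex function on $\Theta$. Subtracting consecutive likelihood equations shows that $\theta^{(t+1)}$ is characterized by

$$\sum_{s(\alpha)\le t}\big[\sigma(b_\alpha^\top\theta^{(t+1)})-\sigma(b_\alpha^\top\theta^{(t)})\big]b_\alpha=g_t.\tag{A.1}$$

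This also holds for $t=0$.

Since $(\log\sigma')'(\eta)=-\tanh(\eta/2)$,

$$e^{-|x|}\le\frac{\sigma'(\eta+x)}{\sigma'(\eta)}\le e^{|x|},\qquad |\sigma(\eta+x)-\sigma(\eta)|\ge\sigma'(\eta)(1-e^{-|x|}).\tag{A.2}$$

Finally, let a martingale $Z$ start at zero and have conditionally sub-Gaussian increments. If their predictable variance proxies sum to $V_t$, the exponential supermartingale gives

$$\mathbb P(\exists t:\ |Z_t|\ge x,\ V_t\le v)\le2e^{-x^2/(2v)}.\tag{A.3}$$

## Appendix B Proof of Theorem 1

Condition on a real graph satisfying Lemma A.1(2). End the schedule as soon as an iterate fails to exist or has entrywise error greater than $1$. We prove the theorem for this stopped schedule. The resulting error bound is below $1$, so on the good event this stopping never occurs.

For the stopped schedule, $w_\alpha\asymp1$ and $H_0\succeq cdI$ on $\Theta$. Pad with empty rounds so that the rounds are $0,\dots,T-1$, where $T\asymp M$ is a power of two. Let $J=1+\log_2T$ be the number of levels of dyadic intervals in $[0,T)$.

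For a path $f$ with $f(0)=0$ and an interval $I=[u,v)$, write $f(I)=f(v)-f(u)$. For scalar paths, define

$$[f]^2=\sum_{I\text{ dyadic}}f(I)^2,\qquad |f|_*=\max_t|f(t)|.$$

Each $[0,t)$ is a disjoint union of at most $J$ dyadic intervals, so $|f|_*\le\sqrt J\,[f]$. For an array $F=(F_\alpha)$ of scalar paths, put

$$\|F\|_{\mathrm V}^2=\sum_\alpha w_\alpha[F_\alpha]^2.$$

Identify a $\Theta$-valued path $z$, starting at zero, with the array

$$z_\alpha(t)=b_\alpha^\top\big(z(t)-z(s(\alpha))\big)\mathbf 1\{t\ge s(\alpha)\}.$$

The real comparisons alone give

$$\max_t\|z(t)\|_2\lesssim\sqrt{J/d}\;\|z\|_{\mathrm V}.\tag{B.1}$$

### B.1 Step I: The Martingale

**Lemma B.1.** With probability $1-O(n^{-5})$,

$$\max_t\|X^{(t)}\|_\infty\lesssim\sqrt{\frac{\log n}d},\qquad \max_\alpha[X_\alpha]\lesssim\frac J{\sqrt d},\qquad \|X\|_{\mathrm V}^2\lesssim nJ^3.$$

*Proof.* Work on $\Theta$. Put $G_t=H_t^{-1}$ and $W_t=H_t-H_{t-1}$, with $H_{-1}=0$. Given the past and the selected pairs, the increment $G_tg_t$ has mean zero and covariance $\Sigma_t=G_tW_tG_t$. For $t\ge1$,

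$$G_{t-1}-G_t-\Sigma_t=G_tW_tG_{t-1}W_tG_t\succeq0.$$

Since $\Sigma_0=G_0$, we get $\sum_t\Sigma_t\preceq2G_0$.

By Hoeffding's lemma and $w_\alpha\gtrsim1$, the variable $v^\top G_tg_t$ has variance proxy $Cv^\top\Sigma_tv$. The first claim follows from (A.3) and a union bound over coordinates.

Next apply (A.3) to every pair vector $b$, every integer interval $I$, and a doubling grid of variance levels starting at $M^{-3}$. A union bound gives, simultaneously,

$$|b^\top X(I)|^2\lesssim J\Big(\sum_{t\in I}b^\top\Sigma_tb+M^{-3}\Big).$$

Summing over dyadic intervals intersected with $[s(\alpha),T)$ yields

$$[X_\alpha]^2\lesssim J^2\sum_{t\ge s(\alpha)}b_\alpha^\top\Sigma_tb_\alpha+JM^{-2}.$$

This proves the second claim. For the third, multiply by $w_\alpha$ and sum over $\alpha$. The inequality $1-1/x\le\log x$ gives

$$\sum_t\operatorname{tr}(H_t\Sigma_t)=\sum_t\operatorname{tr}(G_tW_t)\le n+\log\frac{\det H_{T-1}}{\det H_0}\lesssim nJ.\qquad∎$$

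### B.2 Step II: A Bound for Nested Projections

For an array $F$ with $F_\alpha(t)=0$ whenever $t\le s(\alpha)$, define the path

$$(\mathcal RF)(t)=\sum_{u<t}G_u\sum_{s(\alpha)\le u}w_\alpha b_\alpha\big(F_\alpha(u+1)-F_\alpha(u)\big).$$

**Lemma B.2.** For every realization of the data, $\|\mathcal RF\|_{\mathrm V}\le J\|F\|_{\mathrm V}$.

*Proof.* Give vectors indexed by comparisons the inner product $\sum_\alpha w_\alpha f_\alpha f'_\alpha$. Define

$$\mathcal Z_t=\Big\{f:\ f_\alpha=0\text{ if }s(\alpha)>t,\quad\sum_\alpha w_\alpha f_\alpha b_\alpha=0\Big\}.$$

These subspaces increase with $t$. The orthogonal projections $P_t$ onto $\mathcal Z_t^\perp$ therefore decrease.

The increment $f_t=F(t+1)-F(t)$ is supported on $\{s(\alpha)\le t\}$. The corresponding increment of the array $\mathcal RF$ is the weighted least-squares projection of $f_t$ onto vectors of the form $(b_\alpha^\top v\,\mathbf 1\{s(\alpha)\le t\})_\alpha$. It equals $P_tf_t$.

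Write $P_I$ for the projection at the left endpoint of $I$, and $\hat I$ for the dyadic parent of $I$. For dyadic $I$, telescoping along dyadic ancestors gives

$$\sum_{t\in I}P_tf_t=P_IF(I)+\sum_{I'\subsetneq I\text{ dyadic}}(P_{I'}-P_{\hat I'})F(I').$$

At a fixed level, the operators $P_{\hat I'}-P_{I'}$ are projections with mutually orthogonal ranges. Cauchy–Schwarz over the levels gives

$$\Big\|\sum_{t\in I}P_tf_t\Big\|^2\le J\sum_{I'\subseteq I\text{ dyadic}}\|F(I')\|^2.$$

Sum over $I$. Each $I'$ occurs at most $J$ times. ∎

### B.3 Step III: The Fixed Point

Fix a realization satisfying Lemma B.1. Define

$$\psi_\alpha(x)=\frac{\sigma(\eta_\alpha+x)-\sigma(\eta_\alpha)}{w_\alpha}-x,\qquad \Psi(z)_\alpha(t)=\psi_\alpha(z_\alpha(t)).$$

By (A.2), $|\psi'_\alpha(x)|\le2|x|$ for $|x|\le1$. Hence $[\Psi(z)_\alpha]\le2|z_\alpha|_*[z_\alpha]$ whenever $|z_\alpha|_*\le1$.

Consider paths $r$ with $\|r\|_{\mathrm V}\le R:=C_2J^3\sqrt{n/d}$, and put $z=X+r$. By (B.1),

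$$\epsilon:=\max_\alpha|z_\alpha|_*\lesssim\sqrt{J/d}+C_2J^{7/2}\sqrt n/d.$$

Also,

$$|z_\alpha|_*[z_\alpha]\le|X_\alpha|_*[X_\alpha]+\big(\sqrt J\,[X_\alpha]+\epsilon\big)[r_\alpha].$$

When $\epsilon\le1$, Lemmas B.1 and B.2 therefore give

$$\|\mathcal R\Psi(X+r)\|_{\mathrm V}\le CJ^3\sqrt{n/d}+C\big(J^{5/2}/\sqrt d+J\epsilon\big)R.$$

Choose $C_2$ so that the first term is at most $R/2$. The hypothesis on $d$, with a large enough constant, ensures $\epsilon\le1$ and makes the second term at most $R/2$.

The continuous map $r\mapsto-\mathcal R\Psi(X+r)$ thus sends a finite-dimensional closed ball into itself. By Brouwer's theorem, it has a fixed point $r$. For $z=X+r$, the fixed-point equation reads

$$\sum_{s(\alpha)\le t}\big[\sigma(\eta_\alpha+z_\alpha(t+1))-\sigma(\eta_\alpha+z_\alpha(t))\big]b_\alpha=g_t.$$

Suppose $z(s)=\theta^{(s)}-\theta^*$ for all $s\le t$. Then this equation is (A.1) with $\theta^*+z(t+1)$ in place of $\theta^{(t+1)}$. By induction, every iterate exists and equals $\theta^*+X^{(t)}+r(t)$.

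Finally, (B.1) gives $\max_t\|r(t)\|_2\lesssim J^{7/2}\sqrt n/d$. Together with Lemma B.1, this proves Theorem 1. ∎

### B.4 Proof of Proposition 1

Condition on real data satisfying Lemma A.1, and stop when the entrywise error exceeds $1$. Now $\theta^{(t)}-\theta^{(1)}=\sum_{1\le s<t}G_sg_s$ is itself a martingale. The first part of the proof of Lemma B.1 bounds each coordinate's total variance proxy by $C/d$, independently of the number of rounds. Inequality (A.3) gives the stated bound and shows that stopping does not occur. ∎

## Appendix C Proof of Theorem 2

Condition on real data satisfying Lemma A.1. Through Section C.4, write $d$ for $\bar d$. Thus $d\ge\Lambda^5$ is an integer, and each item has at most $2d$ real comparisons.

**Proposition C.1.** There is a constant $\delta_0>0$ with the following property. Let a nonempty set $S$, an integer $Q\ge1$ and a number $\delta$ satisfy

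$$\Lambda/\sqrt d\le\delta\le\delta_0,\qquad |S|\,4^Q\delta^2d^2\le n\Lambda^{-16}.\tag{C.1}$$

There are an item $o\notin S$ and a preset schedule such that, with probability $1-O(n^{-5})$, between $\theta^{(1)}$ and the final iterate:

- $\theta_a-\theta_o$ increases by at least $cQ\delta-C\Lambda^{-3}\mathbf 1\{|S|>1\}$ for every $a\in S$;
- $\theta_i-\theta_o$ changes by at most $1$ for every $i\notin S$.

### C.1 The Schedule

Call the members of $S$ *targets*. By (C.1), $|S|=o(n)$. Choose the *anchor* $o\notin S$ in the bottom third of the true ranking. From now on, shift every iterate so that $\theta_o=0$.

By (2) and the pigeonhole principle, there are a number $\bar\theta\ge\gamma/2$ and a set $U$, disjoint from $S$, such that

$$|U|\gtrsim n\Lambda^{-2},\qquad |\theta_i^{(1)}-\bar\theta|\le\Lambda^{-2}\quad(i\in U).$$

All *helpers* will be distinct members of $U$.

Put $\tau=d\Lambda^3$. Let $\mathrm{Cat}_m$ be the $m$-th Catalan number, and put $F_m=2^{-m}\mathrm{Cat}_m$. We use the standard estimates

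$$F_m\asymp\frac{2^m}{(m+1)^{3/2}},\qquad \frac12\le\frac{F_{m+1}}{F_m}\le2,\qquad \sum_{j\le m}F_j\lesssim F_m.$$

There are three *operations*.

- $\mathrm{Link}(i,i',N)$ is one round with $N$ comparisons of $i$ and $i'$.
- $\mathrm{Push}(i)$ is one round with $D$ comparisons of $i$ and $o$, where $D$ is set below.
- $\mathrm{Pin}(i)$ is $n^8$ rounds, each with $nd$ comparisons of $i$ and $o$. Afterwards, $i$ is *pinned*.

> **Algorithm 2: The collapsing schedule.**
>
> *Tethering.* For $\Lambda^3$ rounds, compare every $i\ne o$ with $o$ exactly $d$ times per round.
>
> *Stages.* For each $a\in S$, and for $q=1,\dots,Q$:
>
> 1. Put $D=2^q\tau\Lambda^2$. Let $k$ be the least integer with $F_k\ge\delta D$.
> 2. Take fresh helpers $a_0,a_0'$. Run $\mathrm{Link}(a_0,a_0',D)$, $\mathrm{Pin}(a_0')$ and $\mathrm{Link}(a,a_0,2^q\tau)$.
> 3. Run $\mathrm{Drive}(a_0,0,k)$, then $\mathrm{Pin}(a_0)$.
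>
> *Procedure* $\mathrm{Drive}(i,h,m)$. If $m=0$, run $\mathrm{Push}(i)$. Otherwise, for $l=h,\dots,m$:
>
> 1. Take a fresh helper $i'$ and run $\mathrm{Link}(i,i',2^lD)$.
> 2. If $l\ge1$, run $\mathrm{Drive}(i',l-1,m-1)$.
> 3. Run $\mathrm{Pin}(i')$.

The *root* $a_0$ has depth $0$, and $a_0'$ has depth $1$. In Drive, the child $i'$ is one level deeper than $i$. Within a call of Drive, a link has *type* $(r,l)$ if it has $2^lD$ comparisons and its parent is $r$ levels below the item on which that call was made.

**Lemma C.2 (Counting).** The call $\mathrm{Drive}(i,0,m)$ contains exactly $\mathrm{Cat}_m$ pushes and $O(\mathrm{Cat}_m)$ links. Moreover,

$$\sum_{\text{links}}2^{-r-l}\lesssim F_m,\qquad \sum_{\text{links}}4^{-r-l}\lesssim1,\qquad \sum_{\text{links}}2^{-r}\le2^{m+2}.$$

These are also upper bounds for $\mathrm{Drive}(i,h,m)$.

*Proof.* A link is identified by the loop values $l_0,\dots,l_r$ leading to it. Put $R_j=j+l_j$. Then $R_0\le\dots\le R_r\le m$, and $R_j\ge j+1$ for $j<r$. Pushes correspond to nondecreasing sequences of length $m$ with $j+1\le R_j\le m$. There are $\mathrm{Cat}_m$ such sequences.

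For a link with $R_r=R$, extend $(R_0,\dots,R_{r-1})$ to length $R+1$ by repeating the value $R+1$. This injection shows that at most $\mathrm{Cat}_{R+1}$ links have $r+l=R$. The link count and the first two sums follow.

At most $\binom{m+r+1}{r+1}$ links have a given $r$. The third sum follows from $\sum_{s\ge0}\binom{m+s}s2^{-s}=2^{m+1}$. Increasing $h$ only deletes operations. ∎

We have $\delta D\le F_k\le2\delta D$. Condition (C.1) then gives $d\le n$, $k\lesssim\Lambda$, and

$$D\le\sqrt{nd}\,\Lambda^{-4},\qquad \mathrm{Cat}_k\lesssim4^q\delta^2d^2\Lambda^{12},\qquad 2^kD\lesssim\frac n{\delta\Lambda^4}=o(nd).\tag{C.2}$$

There are thus $O(n\Lambda^{-4})=o(|U|)$ helpers and operations in total. The batch sizes and the budget are those of a preset schedule.

It remains to assign items to the helper roles. During an operation inside Drive, the *active set* $\mathcal A$ consists of the current target and all helpers that have been taken but are not yet pinned. Let $N^0$ be the matrix of real comparison counts, and define

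$$\Gamma=\sum_{r\ge1}\frac{(N^0)^r}{(4d)^{r-1}},\qquad \chi=n^{-5}+\frac1\tau\sum_{i\ne j\in\mathcal A}\Gamma_{ij}.$$

The symmetric matrix $\Gamma$ has row sums at most $4d$. Under a uniformly random injection of the helper roles into $U$, each term $\Gamma_{ij}$ above has mean at most $4d/(|U|-1)$. Since $|\mathcal A|\lesssim\Lambda$, some assignment satisfies

$$\sum_{\text{operations inside Drive}}\chi\lesssim\Lambda^2d/\tau=\Lambda^{-1}.\tag{C.3}$$

Fix such an assignment. The schedule is now determined.

### C.2 Induction Hypotheses and Crude Bounds

If a pair receives $N$ new comparisons in a round, let $\xi$ be the number of wins of its first item minus the conditional mean. By Hoeffding's inequality, with probability $1-O(n^{-5})$,

$$|\xi|\lesssim\sqrt{N\Lambda}\tag{C.4}$$

for all pairs and rounds. We work on this event.

For a constant $C_1$ to be chosen, put

$$\zeta_j=C_1F_{k-j}/D+\Lambda^{-3/2},\qquad \zeta=C_1\delta+\Lambda^{-1/2}.$$

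Then $\zeta_{j+1}\le2\zeta_j$ and $\sum_{j\le k}\zeta_j\lesssim\zeta$. The induction hypotheses are:

- **(H1)** Every non-target is within $1$ of its value in $\theta^{(1)}$.
- **(H2)** A target that has begun $q$ stages is within $1+q/4$ of its value in $\theta^{(1)}$.
- **(H3)** Every depth-$j$ helper of the current stage is within $\zeta_j$ of $\bar\theta$.

Lemmas C.3–C.6 assume that these hypotheses held at the start of every round up to the current one, and that $\zeta$ is below a small constant. Their implicit constants do not depend on $C_1$.

For a round $t$, write $\Delta=\theta^{(t+1)}-\theta^{(t)}$ and $\varepsilon=\|\Delta\|_\infty$. Consider $N$ comparisons of $i$ and $j$, and put $\eta=\theta_i^{(t)}-\theta_j^{(t)}$. Their *tangent* and *secant conductances* are

$$w=N\sigma'(\eta),\qquad \tilde w=N\int_0^1\sigma'\big(\eta+u(\Delta_i-\Delta_j)\big)\,du.$$

Tangent conductances are known before the outcomes of round $t$ are drawn. When $\varepsilon\le1$,

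$$\tilde w/w=1-\tfrac12\tanh(\eta/2)(\Delta_i-\Delta_j)+O(\varepsilon^2).\tag{C.5}$$

Equation (A.1) says exactly that $\widetilde H\Delta=g_t$, where $\widetilde H$ is the Laplacian of the secant conductances.

An item is *idle* if it is not the anchor, not pinned, not the current target, and not a helper currently in use. After tethering, its synthetic neighbors are only the anchor and, for a finished target, pinned roots.

After tethering, every item other than $o$ has synthetic conductance at least $c\tau$ to the anchor and pinned items. For a target this follows from (H2) and $2^qe^{-q/4}\ge1$.

**Lemma C.3 (Crude bounds).**

1. Tethering moves each item by $O(\sqrt{\Lambda/d}\,\log\Lambda)$ in total.
2. A push, or a link between helpers, with $N$ comparisons has $\varepsilon\lesssim|\xi|/N$. The sum of $\varepsilon$ over a Pin is $O(\Lambda^{3/2}/\sqrt{nd})$. Its sum over any operation is $O(\sqrt{\Lambda/\tau})$.
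3. A pinned item has $|\Delta_i|\lesssim n^{-7}\varepsilon$, and moves by $O(n^{-6})$ in total.
4. After tethering, an item moves by $O(\Lambda^{-3})$ over any period in which it is idle.

*Proof.* (1) In the $r$-th tethering round, take $i$ maximizing $|\Delta_i|$. All terms $\tilde w_{ij}(\Delta_i-\Delta_j)$ in its equation have the same sign. Hence

$$rd\,|\sigma(\theta_i+\Delta_i)-\sigma(\theta_i)|\lesssim\sqrt{d\Lambda}.$$

Apply (A.2) and sum over $r\le\Lambda^3$.

(2) In a round on a single pair, $\widetilde H\Delta=\xi(e_i-e_j)$. The maximum principle gives $\varepsilon\le|\Delta_i-\Delta_j|$. Taking the inner product with $\Delta$ gives $\tilde w_{ij}|\Delta_i-\Delta_j|\le|\xi|$. By (A.2), $\varepsilon\lesssim|\xi|/w_{ij}$ whenever this ratio is small.

By (C.4), the ratio is $O(\sqrt{\Lambda/N})$ for a push or a link between helpers. It is $O(r^{-1}\sqrt{\Lambda/(nd)})$ in the $r$-th round of a Pin. For the link to the target, it is $O(e^{q/4}2^{-q/2}\sqrt{\Lambda/\tau})$.

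(3) A pinned item has conductance at least $cn^9$ to $o$, and $O(n^2)$ to all other items. Its equation gives the first bound. By part 2, the sum of $\varepsilon$ over all operations is $O(n)$.

(4) Subtract the item's likelihood equations at the two ends of the period. Real comparisons contribute at most $2d$. Its synthetic neighbors move by $O(n^{-6})$ and have total conductance at least $c\tau$. By (A.2), the item moves by $O(d/\tau+n^{-6})$. ∎

### C.3 The Response to One Round

Fix a round inside Drive. The synthetic links among active items form a path $a_{-1},a_0,a_1,\dots$, where $a_{-1}=a$ is the target. We use the word *ladder* for a weighted path whose vertices also have conductances to ground, called *shunts*. Write $g_t=\xi b$.

**Lemma C.4 (Reduction to a ladder).** There are numbers $\lambda_i\in[0,d]$, known before the round, and $\tilde\lambda_i=\lambda_i(1+O(\varepsilon))$, such that

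$$\|\Delta_{\mathcal A}-x\|_\infty\lesssim\chi\varepsilon,\qquad x=\xi\,\widetilde{\mathcal M}^{-1}b_{\mathcal A}.$$

Here $\widetilde{\mathcal M}$ is the grounded Laplacian of a ladder whose links are the secant conductances of the active synthetic links. Its shunt at $i$ is $\tilde\lambda_i$ plus the secant conductance of the synthetic comparisons between $i$ and the anchor or pinned items.

*Proof.* In the equations for active and idle items, move the pinned coordinates to the right side. By Lemma C.3(3), this creates errors of size $O(n^{-5}\varepsilon)$.

Eliminate the idle coordinates. Their block has diagonal entries at least $c\tau\ge4d$. Only real comparisons join idle items to each other or to active items. A Neumann series therefore shows that the Schur complement is $\widetilde{\mathcal M}-E$, where $E$ has zero diagonal and $0\le E_{ij}\le\Gamma_{ij}$. It also shows that the errors on the right remain $O(n^{-5}\varepsilon)$.

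The diagonal contribution $\tilde\lambda_i$ is a minimal Dirichlet energy. The energy is taken over real comparisons and synthetic comparisons at idle items. The minimum is over functions equal to $1$ at $i$ and $0$ at all other non-idle items. Define $\lambda_i$ in the same way with tangent conductances. Testing the indicator of $i$ gives $\lambda_i\le d$, and (C.5) gives $\tilde\lambda_i=\lambda_i(1+O(\varepsilon))$.

Every shunt is at least $c\tau$, so $\|\widetilde{\mathcal M}^{-1}\|_{\infty\to\infty}\lesssim1/\tau$. Apply this to

$$\widetilde{\mathcal M}\Delta_{\mathcal A}=\xi b_{\mathcal A}+E\Delta_{\mathcal A}+O(n^{-5}\varepsilon).\qquad∎$$

In the tangent ladder, let $w_j$ be the conductance between $a_j$ and $a_{j+1}$, and let $\mu_j$ be the shunt at $a_j$. In a push, omit the $D$ new comparisons from $\mu_k$. Define *loads* $\nu_j$ and *transmission ratios* $\pi_j$ by

$$\nu_{-1}=\mu_{-1},\qquad \pi_j=\frac{w_j}{\nu_j+w_j},\qquad \nu_{j+1}=\mu_{j+1}+\frac{\nu_jw_j}{\nu_j+w_j}.$$

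Tildes denote the secant versions. If $b$ vanishes at $a_{-1},\dots,a_j$, elimination along the path gives $x_j=\tilde\pi_jx_{j+1}$.

Let $a_m$ be the item whose call of Drive directly performs the current operation. For $0\le j\le m$, let $l_j$ be the current loop value at $a_j$, with $l_k=0$ in a push. Put $\nu_j^\circ=2^{l_j}D/4$.

**Lemma C.5 (Transmission).** For $0\le j\le m$,

$$\nu_m=(1+O(\zeta))\nu_m^\circ,\qquad \prod_{j\le i<m}\pi_i=(1+O(\zeta))2^{j-m}.$$

Passing to secant conductances multiplies each of these quantities by $1+O(\zeta\varepsilon)$. Moreover, $\pi_{-1}\asymp1$ and

$$\tilde\pi_{-1}/\pi_{-1}=1+O\big(|\Delta_a|+|\Delta_{a_0}|+\Lambda^{-3}\varepsilon\big).\tag{C.6}$$

*Proof.* Consider the ideal ladder in which each synthetic comparison between helpers has conductance $1/4$, and tethers, real comparisons and the target are omitted. Its links are $\nu_j^\circ$.

Its loads are also $\nu_j^\circ$. At the root, pinned children contribute $(1+\sum_{l<l_0}2^l)D/4=\nu_0^\circ$. At $a_j$ with $j\ge1$, put $h=l_{j-1}-1$. The parent contributes $2^hD/4$, and pinned children contribute $(2^{l_j}-2^h)D/4$. All ideal transmission ratios therefore equal $1/2$.

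In the actual ladder, absorb the target's contribution into $\mu_0$. This contribution is at most $w_{-1}\le D\Lambda^{-2}$. The tether and $\lambda_{a_j}$ also total $O(D\Lambda^{-2})$. By (H3), the score difference across a link from $a_j$ to a child is $O(\zeta_j)$.

Thus $w_j$ and $\mu_j$ differ from their ideal values by $O(\zeta_j\nu_j^\circ)$. By (C.5) and $\varepsilon\le\zeta_j$, they differ from their secant values by $O(\zeta_j\varepsilon\nu_j^\circ)$.

Both partial derivatives of $\nu w/(\nu+w)$ are at most $1/3$ when $\nu$ and $w$ are within ten percent of a common value. Also, $\nu_j^\circ\le2\nu_{j+1}^\circ$. For two ladders in this range, the discrepancies $z_j=|\nu_j-\nu_j'|/\nu_j^\circ$ consequently satisfy

$$z_{j+1}\le\frac23z_j+\frac{|w_j-w_j'|}{\nu_j^\circ}+\frac{|\mu_{j+1}-\mu_{j+1}'|}{\nu_{j+1}^\circ}.$$

First compare the tangent and secant ladders with the ideal one. For small $\zeta$, induction keeps them in the required range and gives $\sum_jz_j\lesssim\zeta$. Comparing them with each other then gives $\sum_jz_j\lesssim\zeta\varepsilon$. Summing the changes in $\log\pi_j$ proves the claims for $j\ge0$.

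The target's tether and earlier links contain $(2^q-1)\tau$ comparisons, while its current link contains $2^q\tau$. All these comparisons are with items of bounded score, so their values of $\sigma'$ are comparable by (A.2). Further, $\lambda_a\le d\lesssim\Lambda^{-3}w_{-1}$. Hence $\pi_{-1}\asymp1$. Applying (A.2) to these conductances, together with Lemma C.3(3), gives (C.6). ∎

**Lemma C.6 (Increments).** Let $-1\le j\le m$. In a Pin round, $|x_j|\lesssim2^{j-m}\varepsilon$. In a push or a link, $x_j=A\xi+B\xi^2$, where $A$ is known before the round and:

- in a push, $A\asymp2^{j-k}/D$ and $B\asymp2^{j-k}/D^2$, both positive;
- in a link with $N$ comparisons, $|A|\lesssim2^{j-m}\tau/N^2$ and $|B|\lesssim2^{j-m}\tau/N^3$.

*Proof.* In a Pin round, the only active source is $a_{m+1}$, and $|x_{m+1}|\lesssim\varepsilon$ by Lemma C.4. Apply Lemma C.5.

In a link, solving the last two equations of the ladder gives

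$$x_m=\frac{\xi\,\tilde\mu_{m+1}}{\tilde\nu_m\tilde w_m+\tilde\mu_{m+1}(\tilde\nu_m+\tilde w_m)}.$$

Here $\mu_{m+1}\le2\tau$ and $\nu_m\asymp w_m\asymp N$. Multiply by the transmission ratios, and let $A$ be the tangent version of the resulting coefficient. The relative error is $O(\varepsilon)=O(|\xi|/N)$, which gives the bound on $B$.

In a push, $m=k$. Put $\eta=\theta_{a_k}^{(t)}$, $u=D\sigma'(\eta)$ and $Z=\nu_k+u\asymp D$. Then $x_k=\xi/(\tilde\nu_k+\tilde u)$. By Lemma C.4 and (C.3), $\Delta_{a_k}=(1+O(\zeta))\xi/Z$. Equation (C.5) and Lemma C.5 give

$$\tilde\nu_k+\tilde u=Z\Big(1-(\beta+O(\zeta))\frac\xi D\Big),\qquad \beta=\frac{uD}{2Z^2}\tanh(\eta/2).$$

The score $\eta$ is bounded and is at least $\gamma/4$, by (H3). Hence $\beta$ is positive and of constant order.

The secant product of transmission ratios has relative error $O(\zeta|\xi|/D)$. This includes $\pi_{-1}$, by (C.6), because

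$$|\Delta_a|+|\Delta_{a_0}|\lesssim(2^{-k}+\chi)|\xi|/D,\qquad 2^{-k}\le1/F_k\le\zeta.$$

Consequently,

$$x_j=\Big(\prod_{j\le i<k}\pi_i\Big)\Big(\frac\xi Z+(\beta+O(\zeta))\frac{\xi^2}{ZD}\Big).$$

For small $\zeta$, the quadratic coefficient is positive and has the stated order. ∎

### C.4 Proof of Proposition C.1

Stop the process at the first iterate violating (H1)–(H3). Fix a depth-$j$ helper on which Drive is called, and put $m=k-j$. We sum its increments over any initial part of that call, using Lemmas C.2, C.4 and C.6.

*Reduction errors.* By (C.3) and Lemma C.3(2), the terms $O(\chi\varepsilon)$ total $O(\sqrt{\Lambda/\tau})$.

*Pins.* By (C.2), their total contribution is at most

$$C2^m\Lambda^{3/2}/\sqrt{nd}\lesssim F_m\Lambda^3/\sqrt{nd}\le F_m/(\Lambda D).$$

*Quadratic terms from links.* By (C.4), their absolute values sum to at most

$$C\frac{\tau\Lambda}{D^2}\sum_{\text{links}}2^{-r-2l}\lesssim\frac{F_m}{\Lambda D}.$$

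*Linear terms.* The stopped sum of the terms $A\xi$ is a martingale. Its variance proxy is at most

$$C\Big(\frac{\mathrm{Cat}_m4^{-m}}D+\frac{\tau^2}{D^3}\sum_{\text{links}}4^{-r}8^{-l}\Big)\lesssim\frac1D.$$

By (A.3), all its partial sums are $O(\sqrt{\Lambda/D})$ with probability $1-O(n^{-7})$.

*Quadratic terms from pushes.* Each $\xi^2/D$ is conditionally sub-exponential with bounded norm, and has conditional mean $\sigma'(\eta)\asymp1$. By the martingale Bernstein inequality, with probability $1-O(n^{-7})$ all centered partial sums are $O(\sqrt{\mathrm{Cat}_m\Lambda}+\Lambda)$. These terms therefore contribute between $0$ and $C(F_m+\Lambda)/D$.

The same estimates hold for the target, with $m=k$. Take a union bound over the $o(n)$ helpers and stages. At every time during its call of Drive, a depth-$j$ helper has moved by at most

$$C_3F_{k-j}/D+O(\sqrt{\Lambda/\tau}),\tag{C.7}$$

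where $C_3$ does not depend on $C_1$. The target satisfies (C.7) with $j=0$.

Outside that call, a helper is being tethered, is idle, is pinned, or is in use during at most four other operations. By Lemma C.3 and $d\ge\Lambda^5$, these movements and its initial distance from $\bar\theta$ total $o(\Lambda^{-3/2})$. The same applies to helpers on which Drive is never called.

Choose $C_1=C_3$. Then choose $\delta_0$ small enough for Lemmas C.5 and C.6, and so that (C.7) is at most $1/5$. The estimates above verify (H1)–(H3) at the end of every round whose start satisfies them. Thus the process never stops early.

Each stage therefore completes all $\mathrm{Cat}_k\ge\delta D\ge\Lambda^6$ pushes. The Bernstein bound gives $\sum_{\text{pushes}}\xi^2\gtrsim D\,\mathrm{Cat}_k$. During the stage, the target rises by at least

$$c\frac{F_k}D-C\frac{F_k}{\Lambda D}-C\sqrt{\Lambda/\tau}\gtrsim\delta,$$

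since $\sqrt{\Lambda/\tau}\le\delta\Lambda^{-2}$.

Tethering moves the target by $o(\delta)$. If there are other targets, it also moves by $O(\Lambda^{-3})$ while idle before and after its own stages. Summing over its $Q$ stages proves the first assertion. The second is (H1). ∎

### C.5 Completion of the Proof of Theorem 2

We now restore the distinction between $d$ and $\bar d$. The second condition in (C.1) is $|S|4^Q\delta^2\le\rho^2$.

**(a)** Take one target $a$. If $\rho\le2\delta_0$, choose $Q=1$ and $\delta=\rho/2$. The assumption $d\le n/\Lambda^{19}$ ensures $\delta\ge\Lambda/\sqrt{\bar d}$. If $\rho>2\delta_0$, choose $\delta=\delta_0$ and $Q=\lfloor\log_2(\rho/\delta_0)\rfloor$. In either case, Proposition C.1 raises $\theta_a-\theta_o$ by at least $cQ\delta\gtrsim\log(1+\rho)$.

The initial error $O(\sqrt{\log n/d})$ is negligible in comparison. If $d\ge\Lambda^5$, it is $o(\delta)$. Otherwise, it is bounded while $\rho\to\infty$. The entrywise error of the centered estimator is at least half the error in $\theta_a-\theta_o$, which proves (a).

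**(b)** Take $\delta=\delta_0$. Let $Q$ be a constant large enough that the increase in Proposition C.1 exceeds $\kappa+3$. Condition (C.1) holds whenever $|S|\le c\rho^2$ for a small enough constant $c$.

The entries of $\theta^{(1)}$ span at most $\kappa+1$. Relative to the anchor, each target rises by more than $\kappa+3$, and each other item moves by at most $1$. Every member of $S$ therefore finishes above every item outside $S$. ∎
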